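# Manipulating Voter Perceptions: Short Proofs of Hardness and Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Misinformation can decide an election by changing where voters believe a candidate stands. Wu, Estornell, Kong and Vorobeychik modeled this threat in spatial voting theory. They showed that the attacker's problem is NP-hard in general, but tractable when voters hold few distinct opinions. We give short proofs of both conclusions. The main simplification concerns real-valued issues and the $l_p$ norm with integer $2\le p<\infty$. Here one explicit reduction, with a voter for each arc of a directed graph, replaces two delicate geometric constructions. It covers constructive and destructive control together and needs only two candidates, a case left open for constructive control. We also prove the hardness results for binary issues (finite $p$) and for real-valued issues under $l_\infty$. Finally, we derive polynomial-time algorithms for arbitrary scoring rules and a constant number of distinct opinions, when issues are binary or the norm is $l_2$ or $l_\infty$.

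## 1 Introduction

Voters choose among candidates as they perceive them. An attacker who cannot touch a single ballot may therefore still change the result, by misrepresenting what one candidate stands for. It is natural to ask how difficult such an attack is to plan.

Wu et al. [2022] made this question precise. Voters and candidates are points in a space of issues, voters prefer nearer candidates, and an adversary may move the perceived position of one target candidate by a bounded distance. The adversary wants the target to win (*constructive control*) or to lose (*destructive control*). Their main result is that control is NP-hard for both binary and real-valued issues (their Theorems 1, 3 and 4). They complement it with algorithms for electorates with few distinct opinions.

Most of the work in their hardness proof concerns real-valued issues with $2\le p<\infty$, where each goal has its own reduction from 3-SAT. Each reduction uses auxiliary voters and an exactly tight budget to force the target onto the vertices of a cube. It then calibrates the clause voters with two parameters, whose existence is argued from the intermediate value theorem.

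We show that *the target's position need not be forced to be discrete*. Any real vector already describes a combinatorial object, namely the order of its coordinates. Place the rival at the origin and a voter far away in the direction $e_w-e_u$. Up to a small error, this voter prefers a target at $x$ exactly when $x_w>x_u$. Winning many such voters means ordering the vertices of a directed graph so that many arcs point forward, which is the Feedback Arc Set problem. Reflecting the voters through the origin gives the destructive case. All data are explicit integers, and the geometry comes down to one use of the binomial theorem. The reduction also settles, for integer $2\le p<\infty$, the question of Wu et al. about constructive control with two candidates.

The other hardness cases, binary issues with finite $p$ and real-valued issues with $p=\infty$, have short direct proofs. On the algorithmic side, one dynamic program handles both goals for binary issues and for $l_\infty$, and an explicit list of test points handles $l_2$. The only outside results we use are the NP-hardness of Satisfiability, Vertex Cover, Independent Set and Feedback Arc Set [Karp, 1972]. Membership in NP involves a question of numerical precision, which we discuss in Section 2.

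**Related Work.** The complexity of constructive control was first studied by Bartholdi et al. [1992], and that of destructive control by Hemaspaandra et al. [2007]. Lu et al. [2019] brought control into the spatial model. Wu et al. obtain binary hardness from a theorem of Lu et al., which rests on a reduction from Hitting Set. Our binary construction is a pruned form of that reduction, in which the budget makes the repeated blocks of voters unnecessary. The constructive reduction of Wu et al. for real-valued issues and finite $p$ builds on Megiddo [1990].

The work closest to our main reduction is that of Cleveland et al. [2025]. They show that maximizing a new candidate's votes against one opponent is NP-hard for $1<p<\infty$. They replace each voter's ball by its tangent half-space at the opponent, and then invoke the hardness of finding a largest feasible subsystem of homogeneous inequalities with $\pm1$ coefficients [Amaldi and Kann, 1995]. Their problem has neither a budget nor a destructive goal. Our Lemma 1 is a two-sided, quantitative form of the same half-space idea, and we do not need the theorem on $\pm1$ systems. Reading arcs as difference inequalities is itself a known device in the study of feasible subsystems; see Sankaran [1993].

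For $l_\infty$, the destructive reduction of Wu et al. is already short, and we keep it. Our constructive reduction borrows their device of giving each voter a private rival, and combines it with the classical representation of graphs by boxes [Roberts, 1969]. The test points in Lemma 2 follow Crama et al. [1995], Crama and Ibaraki [1997] and Wu et al.; we prove what we need from scratch.

## 2 Preliminaries

An election has $n$ candidates $c_1,\dots,c_n$ and $m$ voters, all given as rational points of an issue space $\mathcal I$, which is $\{0,1\}^d$ or $\mathbb R^d$. Throughout, $p$ is a fixed positive integer or $\infty$. Each voter ranks the candidates by increasing $l_p$ distance. The original rankings must have no ties, and all our reductions respect this.

A *scoring rule* gives $f(t)$ points for rank $t$, where $f$ is non-increasing with rational values, and the highest total wins. *Plurality* gives one point for first place and none otherwise. With two candidates it is *majority voting*.

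We call $c_1$ the *target* and the other candidates *rivals*. Given a rational budget $\epsilon>0$, a position $x\in\mathcal I$ is *admissible* if $\|x-c_1\|_p\le\epsilon$. It is *successful* if it is admissible and moving the target to $x$ achieves the adversary's goal. As in Wu et al., ties after the move, in rankings or in scores, go the adversary's way.

With two candidates, we say that $x$ *captures* the voter $v$ if

$$\|v-x\|_p\le\|v-c_2\|_p\quad\text{(constructive)},\qquad \|v-x\|_p\ge\|v-c_2\|_p\quad\text{(destructive)}.$$

Under majority voting, an admissible position is successful exactly when it captures at least half of the voters.

**Membership in NP.** Wu et al. state their hardness theorems as NP-completeness, on the ground that a given position can be checked in polynomial time. This presupposes that positions are written with polynomially many bits. Under that convention our hardness theorems give NP-completeness too, since our yes-instances have solutions with small integer coordinates and our no-instances have no solutions at any precision. No convention is needed for binary issues, or for $p\in\{2,\infty\}$ (Corollary 1). For unrestricted real positions and $3\le p<\infty$, neither their paper nor this one bounds the length of a certificate, and we claim only NP-hardness.

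## 3 Binary-Valued Issues

**Definition 3.1 (BVPM).** Given an election with $\mathcal I=\{0,1\}^d$ and a budget, *Binary Value Perception Manipulation* asks whether a successful position exists.

We identify a position with the set of issues on which it equals 1. For finite $p$ we have $\|X-B\|_p^p=|X\triangle B|$. The budget thus allows $\lfloor\epsilon^p\rfloor$ issues to be flipped, and we specify it by this number.

**Theorem 1.** *For integer $1\le p<\infty$, constructive and destructive BVPM are NP-complete, even with two candidates and majority voting.*

*Proof.* A successful position is a certificate. For hardness we reduce from Vertex Cover, which asks whether some $k$ vertices of a graph $(V,E)$ meet every edge. We may assume $k\ge1$ and, after adding isolated vertices, $|V|\ge k+3$.

Consider constructive control. The issues are $V\cup Z$, where $Z$ is a set of $k$ new elements, one of which is $z$. Let $c_1=V\cup Z$ and $c_2=\emptyset$. Allow $|V|-k$ flips, so that $X$ is admissible exactly when $|X|\ge2k$. Create

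- one voter at $Z$,
- one voter at $(Z\setminus\{z\})\cup e$ for each edge $e$, and
- $|E|+1$ voters at $\emptyset$.

A voter $B$ is captured exactly when $|X\triangle B|\le|B|$, that is, when $|X|\le2|X\cap B|$. There are no initial ties, since $|c_1|>2(k+1)\ge2|B|$.

No admissible $X$ captures a voter at $\emptyset$, so success means capturing all the others. An admissible $X$ captures $Z$ exactly when $X=Z\cup C$ with $C\subseteq V$ and $|C|=k$. Such an $X$ captures the voter of $e$ exactly when $2k\le2(k-1+|C\cap e|)$, that is, when $C$ meets $e$. Hence successful positions correspond to vertex covers of size $k$.

For destructive control, replace each voter by its complement. This turns each Hamming distance $h$ from a voter into $d-h$, and so reverses every comparison. ∎

The problem becomes easy when voters occupy few positions, because only a few distances then matter.

**Theorem 2.** *If the number $q$ of distinct voter positions is constant, then constructive and destructive BVPM are solvable in polynomial time, for every $p$ and every scoring rule.*

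*Proof.* Choose the coordinates of $x$ one at a time. The *record* of a prefix $(x_1,\dots,x_i)$ lists its Hamming distances, over the first $i$ issues, to $c_1$ and to the $q$ voter positions. The record of an extension depends only on the old record and the new coordinate. It therefore suffices to keep one prefix per record at each step, which is at most $(d+1)^{q+1}$ prefixes. The final record determines admissibility and all rankings, so we finish by testing the positions kept at step $d$. ∎

## 4 Real-Valued Issues

*Real Value Perception Manipulation* (RVPM) asks the same question for $\mathcal I=\mathbb R^d$. We write $e_i$ for the unit vector of issue $i$.

### 4.1 Hardness Results

We first show that a distant voter compares $x$ with the origin by what is nearly a linear test.

**Lemma 1.** *Let $p\ge2$ be an integer, $R\ge1$ and $M=2^pdR^2$. Let $a\in\{-1,0,1\}^d$ and $\|x\|_\infty\le R$. A voter at $Ma$ strictly prefers $x$ to the origin if $\langle a,x\rangle\ge1$, and strictly prefers the origin if $\langle a,x\rangle\le-1$.*

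*Proof.* Since $|x_i|\le R\le M$, each coordinate satisfies

$$|Ma_i-x_i|^p=|Ma_i|^p-pM^{p-1}a_ix_i+\eta_i,\qquad|\eta_i|\le2^pM^{p-2}R^2.$$

For $a_i=\pm1$ this is the binomial expansion of $(M-a_ix_i)^p$, and for $a_i=0$ we have $\eta_i=|x_i|^p$. Summing over $i$ gives

$$\|Ma-x\|_p^p-\|Ma\|_p^p=-pM^{p-1}\langle a,x\rangle+\eta,\qquad|\eta|\le M^{p-1}.$$

When $|\langle a,x\rangle|\ge1$, the first term on the right decides the sign. ∎

**Definition 4.1 (Half Ordering).** Given a directed graph, with loops and repeated arcs allowed, can its vertices be ordered so that at least half of the arcs point forward? A loop never points forward.

This is Feedback Arc Set with padding. That problem asks whether a loopless directed graph with $r$ arcs has an ordering with at least $r-k$ forward arcs. If $r>2k$, add $r-2k$ loops, so that $r-k$ is half the number of arcs. If $r\le2k$, both questions have the answer yes, by taking any ordering or its reverse. Thus Half Ordering is NP-hard.

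**Theorem 3.** *For integer $2\le p<\infty$, constructive and destructive RVPM are NP-hard, even with two candidates, majority voting, and polynomially bounded integer data.*

*Proof.* Take an instance of Half Ordering on the vertices $1,\dots,N$. The issues are $0,1,\dots,N$. Set

$$\epsilon=N(3N)^p,\qquad c_1=(\epsilon+1)e_0,\qquad c_2=0.$$

Every admissible $x$ has $x_0\ge1$ and $\|x\|_\infty\le3\epsilon$. Take $M$ from Lemma 1 with $R=3\epsilon$ and $d=N+1$. For each arc $(u,w)$, create a voter at

$$\sigma M(e_w-e_u-e_0),$$

where $\sigma=1$ for constructive control and $\sigma=-1$ for destructive control. For either goal and any admissible $x$, Lemma 1 shows that this voter is

$$\text{captured if }x_w-x_u-x_0\ge1,\qquad\text{not captured if }x_w-x_u-x_0\le-1.\tag{1}$$

Both preferences are strict. At $x=c_1$ the second case applies to every voter, so there are no initial ties.

Suppose that $x$ is successful. Since $x_0\ge1$, (1) shows that every captured arc $(u,w)$ has $x_u<x_w$. Sorting the vertices by their coordinates therefore makes at least half of the arcs point forward.

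Conversely, suppose that some ordering makes at least half of the arcs point forward, and let $\pi(u)\in\{1,\dots,N\}$ be the place of $u$ in it. Put $x_0=2$ and $x_u=3\pi(u)$. By (1), every forward arc is captured, provided that $x$ is admissible. It is admissible because

$$\|x-c_1\|_p^p\le(\epsilon-1)^p+N(3N)^p\le(\epsilon-1)\epsilon^{p-1}+\epsilon^{p-1}=\epsilon^p.\qquad∎$$

It remains to treat $p=\infty$. Here constructive control with two candidates is in P [Wu et al., 2022, Theorem 5], so the two goals need separate constructions.

**Theorem 4.** *Under the $l_\infty$ norm, destructive RVPM is NP-hard with two candidates and majority voting. Constructive RVPM is NP-hard under plurality voting when the number of candidates is part of the input.*

*Proof. Destructive control.* Take a CNF formula in the variables $X_1,\dots,X_N$, in which no clause contains a variable together with its negation. Use issues $0,\dots,N$, with $c_1=0$, $c_2=2e_0$ and $\epsilon=1$. For each clause create two voters. The first is at the origin. The second has $v_i=-1$ if the clause contains $X_i$, has $v_i=1$ if it contains $\overline X_i$, and is 0 elsewhere.

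Every voter is at distance 2 from $c_2$ and at most 1 from $c_1$. An admissible $x$ thus captures $v$ exactly when $x_i=-v_i\ne0$ for some $i$. The voters at the origin are never captured, so success means capturing all the others. Reading $x_i=1$ as true and $x_i=-1$ as false, this is possible exactly when the formula is satisfiable.

*Constructive control.* We reduce from Independent Set, which asks whether a graph on the vertices $1,\dots,N$ has $k\ge1$ pairwise non-adjacent vertices. The issues are all $N^2$ ordered pairs of vertices. Let $a_u$ be $-1$ on every pair $(u,w)$, be $+1$ on $(w,u)$ for each neighbor $w$ of $u$, and be 0 elsewhere. For distinct $u$ and $w$, the vectors $a_u$ and $a_w$ have opposite signs on $(u,w)$ if the vertices are adjacent, and disjoint supports otherwise.

Let $c_1=0$, $\epsilon=1$ and $\delta_u=u/(N+1)$. For each $u$, place a voter at $2a_u$ and its own rival at $(3+\delta_u)a_u$. Place one further rival and $k$ voters at $z=(4,\dots,4)$.

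The voter $2a_u$ is at distance $1+\delta_u$ from its own rival, 2 from $c_1$, either $3+\delta_w$ or $5+\delta_w$ from the rival of $w\ne u$, and 6 from $z$. The distances from $z$ to the candidates are 0, 4 and the numbers $7+\delta_w$. So there are no initial ties. After any admissible move, the rival at $z$ has exactly $k$ votes and each other rival has at most one. Success therefore means that

$$\|x-2a_u\|_\infty\le1+\delta_u\tag{2}$$

holds for at least $k$ vertices $u$.

Since $1+\delta_u<2$, condition (2) forces $x$ to have the signs of $a_u$ on the support of $a_u$. The vertices satisfying (2) are thus independent. Conversely, if $S$ is independent, then $x=\sum_{u\in S}a_u$ is admissible and has $\|x-2a_u\|_\infty=1$ for all $u\in S$. ∎

### 4.2 Constant Number of Issues

For $l_2$ and $l_\infty$, we reduce the search to finitely many positions by one observation that serves both goals.

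The *spheres* of an instance are the budget sphere, with center $c_1$ and radius $\epsilon$, and, for each voter position $v$ and rival $c$, the sphere with center $v$ through $c$. Suppose that a successful position moves without crossing or leaving any sphere, though it may arrive on new ones. *Then it remains successful.* Indeed, it stays admissible, and the only changes in comparisons are new ties, which favor the adversary. Raising the target in a ranking cannot lower its score or raise a rival's, and the reverse holds for lowering it.

We now define *test points*. For $l_\infty$, let $T_i$ consist of the numbers $o_i\pm r$, over all spheres with center $o$ and radius $r$. The test points are the elements of $T_1\times\dots\times T_d$.

For $l_2$, let $F$ be a nonempty family of spheres with a common point. Subtracting the equation of one of them from the others gives linear equations, which define a rational affine subspace $L$. Let $y$ be the orthogonal projection of that sphere's center onto $L$. Then

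$$\bigcap F=\{x\in L:\|x-y\|_2^2=\rho\}$$

for a rational $\rho\ge0$. If $L$ is a point, the test point of $F$ is $y$. Otherwise choose any nonzero rational vector $w$ parallel to $L$, and take the two test points $y\pm\sqrt s\,w$, where $s=\rho/\|w\|_2^2$.

Gaussian elimination computes these data, or detects an empty intersection, in polynomial time. Squared distances from a test point to the input points have the form $\alpha+\beta\sqrt s$ with $\alpha,\beta$ rational. They can be compared with rationals by checking signs and squaring, so success is decidable exactly in polynomial time.

**Lemma 2.** *Let $p\in\{2,\infty\}$. For either goal and any scoring rule, if some position is successful, then some test point is successful.*

*Proof.* For $l_\infty$, move each coordinate of a successful $x$ to a nearest element of $T_i$. For every sphere, this preserves whichever of $|x_i-o_i|\le r$ and $|x_i-o_i|\ge r$ held before. It therefore preserves whichever of $\|x-o\|_\infty\le r$ and $\|x-o\|_\infty\ge r$ held, and the new position is successful.

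For $l_2$, choose a successful $x$ lying on as many spheres as possible, and let $F$ be the family of these spheres. No path from $x$ within $\bigcap F$ can meet another sphere, since the first meeting point would be successful and lie on more spheres. Hence the whole path component of $x$ in $\bigcap F$ is successful. In particular $F$ is nonempty, since not all of $\mathbb R^d$ is admissible. If $\dim L\ge2$, then $\bigcap F$ is path-connected and contains its test points. If $\dim L\le1$, then $x$ is itself a test point. ∎

**Corollary 1.** *For $p\in\{2,\infty\}$, RVPM is in NP with no restriction on precision.*

*Proof.* Guess the test point for $l_\infty$, or the family $F$ for $l_2$. ∎

**Theorem 5.** *If $d$ is constant and $p\in\{2,\infty\}$, then constructive and destructive RVPM are solvable in polynomial time for every scoring rule.*

*Proof.* There are at most $mn$ spheres. For $l_\infty$ this gives at most $(2mn)^d$ test points. For $l_2$, at most $d$ of the linear equations suffice to define $L$, so we need only try families of at most $d+1$ spheres. ∎

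### 4.3 Constant Number of Distinct Voters

The same test points work in arbitrary dimension when voters occupy few positions.

**Theorem 6.** *If the number $q$ of distinct voter positions is constant and $p\in\{2,\infty\}$, then constructive and destructive RVPM are solvable in polynomial time for every scoring rule.*

*Proof.* Distinct concentric spheres are disjoint. For $l_2$, a family with a common point therefore contains at most one of the $n-1$ spheres of each voter position, and possibly the budget sphere. We try all of these families, of which there are at most $2n^q$.

For $l_\infty$, run the dynamic program of Theorem 2 with $x_i$ ranging over $T_i$, and with $l_\infty$ distances in the records. Each entry of a record equals $|t-o_i|$ for its center $o$, some issue $i$ and some $t\in T_i$. Since $|T_i|\le2qn$, there are at most $(2dqn)^{q+1}$ records at each step.

In both cases correctness follows from Lemma 2. ∎

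## 5 Conclusion

For real-valued issues and integer $2\le p<\infty$, the hardness of manipulating perceptions has a plain explanation. Distant voters can each demand that one coordinate exceed another, and meeting half of these demands is a hard ordering problem. This explanation is the same for both goals and needs only one rival.

Theorems 1, 3 and 4 together cover every hardness case of Wu et al. Theorems 2, 5 and 6 recover their polynomial-time results for few opinions or few issues, although we have not tried to match their finer running-time bounds. We have not addressed real-valued issues under $l_1$. For real-valued issues with $3\le p<\infty$, we also leave aside algorithms for few opinions, and membership in NP when precision is unrestricted.

## References

[Amaldi and Kann, 1995] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147:181–210, 1995.

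[Bartholdi et al., 1992] J. J. Bartholdi, C. A. Tovey, and M. A. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8):27–40, 1992.

[Cleveland et al., 2025] C. Cleveland, B. de Keijzer, and M. Polukarov. Optimal candidate positioning in multi-issue elections. arXiv:2508.13841, 2025.

[Crama and Ibaraki, 1997] Y. Crama and T. Ibaraki. Hitting or avoiding balls in Euclidean space. *Annals of Operations Research*, 69:47–64, 1997.

[Crama et al., 1995] Y. Crama, P. Hansen, and B. Jaumard. Complexity of product positioning and ball intersection problems. *Mathematics of Operations Research*, 20(4):885–894, 1995.

[Hemaspaandra et al., 2007] E. Hemaspaandra, L. A. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171:255–285, 2007.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

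[Lu et al., 2019] J. Lu, D. K. Zhang, Z. Rabinovich, S. Obraztsova, and Y. Vorobeychik. Manipulating elections by selecting issues. In *AAMAS*, pages 529–537, 2019.

[Megiddo, 1990] N. Megiddo. On the complexity of some geometric problems in unbounded dimension. *Journal of Symbolic Computation*, 10:327–334, 1990.

[Roberts, 1969] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, pages 301–310, 1969.

[Sankaran, 1993] J. K. Sankaran. A note on resolving infeasibility in linear programs by constraint relaxation. *Operations Research Letters*, 13:19–20, 1993.

[Wu et al., 2022] J. Wu, A. Estornell, L. Kong, and Y. Vorobeychik. Manipulating elections by changing voter perceptions. In *IJCAI*, pages 557–563, 2022. Full version: arXiv:2205.00102.
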